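# The Sample Complexity of Learning Is That of Estimating the Optimal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the sample complexity of each learning problem of finite pseudo-dimension $d$ in Haussler's decision theoretic model, for any bounded loss and any restriction on the hypotheses that may be output. It is the number of examples at which the least training loss stops underestimating, on average, the least achievable true loss. This holds up to constant factors in the sample size and the accuracy, and an additive term $(d+\log\frac1\delta)/(\alpha^2\nu)$. In classification that term is itself a lower bound, so we obtain the sample complexity of proper agnostic learning for every VC class. We also show that, for learning with $k$ possible decisions, the factor $\log\frac1\nu$ in the bound of Li, Long and Srinivasan becomes $\log\min\{k,1/\nu\}$, which is optimal. For metric losses and unimodal losses it disappears.

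**Keywords:** Sample complexity, agnostic learning, proper learning, relative error, chaining, second moment method.

## 1 Introduction

In Haussler's model [10], a hypothesis $h$ maps instances $x\in X$ to decisions in a set $A$, and suffers a loss $\ell(y,h(x))\in[0,1]$ on the example $(x,y)$. We identify each hypothesis with its loss, viewed as a function of the example. A learning problem then consists of a comparison class $\mathcal F$ and a class $\mathcal G\supseteq\mathcal F$ of permitted outputs. Learning is *proper* when $\mathcal G=\mathcal F$.

Write $P(f)$ for the expectation of $f$ under $P$, and let $L_{\mathcal F}(P)=\inf_{f\in\mathcal F}P(f)$. From independent examples, the learner must find, with probability $1-\delta$, some $g\in\mathcal G$ with
$$P(g)\le(1+\alpha)L_{\mathcal F}(P)+\alpha\nu. \tag{1}$$
For small $\alpha$, this is Haussler's relative error criterion, up to a constant factor in $\alpha$.

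Haussler reduced this task to estimating the expectations of all members of $\mathcal F$. Li, Long and Srinivasan [15] showed that, in the worst case over classes of pseudo-dimension $d$, the estimation problem takes
$$\Theta\left(\frac1{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right) \tag{2}$$
examples. Their lower bound concerns estimation. It leaves open how much of the factor $\log\frac1\nu$ is needed to *learn* a given class under a given loss.

Later work on this question has mostly concerned binary classification. With unrestricted outputs, Hanneke [8] removed the factor in the noise-free case. Mathiasen, Qian and Zhivotovskiy [16] removed it in general, improving on [9]. Proper learners sometimes need the factor [4, 9]. For noise-free proper learning, Bousquet, Hanneke, Moran and Zhivotovskiy [4] gave upper and lower bounds, which do not match, in terms of a Helly number. Zhivotovskiy and Hanneke [20] gave bounds for individual classes under bounded noise.

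In this paper, we show that learning is equivalent to estimating a single number, the optimal loss. Let $\hat P_m$ be the empirical distribution of $m$ examples. Let $\mathrm{val}(\nu,\alpha)$ be the sample size beyond which, for every $P$,
$$L_{\mathcal G}(P)\le(1+\alpha)\,\mathbf E\,L_{\mathcal F}(\hat P_m)+\alpha\nu. \tag{3}$$
This condition involves no algorithm and only one distribution at a time. We prove that, for every $\mathcal F$ and $\mathcal G$, the sample complexity of learning and $\mathrm{val}$ bound each other, up to a constant factor, a factor of 2 in $\alpha$, and the additive term $(d+\log\frac1\delta)/(\alpha^2\nu)$. Nothing is assumed about $\mathcal G$. The learner is randomized, it is given $\nu$ and $\alpha$, and we make no claim about its running time.

Condition (3) can be checked directly. When outputs are unrestricted and $|A|\le k$, we use it to show that the worst-case sample complexity is
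$$\Theta\left(\frac1{\alpha^2\nu}\left(d\log\min\Big\{k,\frac1\nu\Big\}+\log\frac1\delta\right)\right).$$
The case $k=2$ recovers the sample size of [16]. For any metric loss, and any unimodal loss on the line, the logarithm multiplying $d$ is not needed at all.

The closest earlier results in spirit relate learning to testing [7] and to refutation [13, 19]. They concern binary labels, and they either hold in one direction or lose polynomial factors.

Both directions of our theorem come from one construction. Suppose that a hypothesis $f$ looks better on a sample than it is. We remove a fraction $\theta(z)$ of the probability of each example $z$, so that $f$ is truly almost as good under the new measure as it looked. We do this so that data from the new measure give little help in locating the removed mass. Applied to a distribution that violates (3), this defeats every learner. Applied to the predictive distribution of a Bayesian learner, it shows that (3) forces that learner to succeed.

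The construction draws on chaining with mutual information [3], and on the extraction of "spread" families in work on sunflowers [2]. Its use follows the second moment method for mixtures [12] and the planting argument of [17]. The small overlap between the errors of independently trained hypotheses was exploited in [1], and minimizers of the training loss on random subsamples in [14, 16].

## 2 Preliminaries

As in [15], the set $Z$ of examples is countable. Fix nonempty classes $\mathcal F\subseteq\mathcal G\subseteq[0,1]^Z$. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the VC-dimension of the family of sets $\{(z,r):f(z)\ge r\}$, $f\in\mathcal F$. Throughout, $\mathrm{Pdim}(\mathcal F)\le d$ and $d\ge1$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

For a finite measure $\mu$, let $\mu(f)=\sum_z\mu(z)f(z)$ and $L_{\mathcal F}(\mu)=\inf_{f\in\mathcal F}\mu(f)$. A multiset is identified with its counting measure. The empirical distribution of a sequence $\vec z$ is $\hat P_{\vec z}$.

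Let $\mathrm{learn}(\nu,\alpha,\delta)$ be the least $m\ge1$ for which some randomized algorithm, given $m$ independent examples from any $P$, outputs a $g\in\mathcal G$ that satisfies (1) with probability at least $1-\delta$. Let $\mathrm{val}(\nu,\alpha)$ be the least $M\geq1$ such that (3) holds for all $m\ge M$ and all $P$.

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use their chain rules and the inequality $\mathbf E_\pi\phi\le D(\pi\|\pi_0)+\ln\mathbf E_{\pi_0}e^\phi$. For a $[0,1]$-valued random variable $\xi$ and $0<\beta\le1$,
$$\mathbf E e^{\beta(\xi-(1+\beta)\mathbf E\xi)}\le1,\qquad \mathbf E e^{\beta((1-\beta)\mathbf E\xi-\xi)}\le1. \tag{4}$$
Let $\Lambda(x)=d\ln(e+x/d)$. This function is increasing and concave, and
$$\Lambda(xy)\le x+d\ln(ey)\qquad(x\ge0,\ y\ge1). \tag{5}$$
Let $U$ be the uniform distribution on $\{-1,1\}^n$, and let $\|\cdot\|$ be the Euclidean norm.

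**Lemma 1 ([11])** *Let $F\subseteq[0,1]^n$ be finite with $\mathrm{Pdim}(F)\le d$. Let $\psi_i:[0,1]\to[0,w_i]$ be nondecreasing, and let $a>0$. Then $F$ can be partitioned into at most $\exp(C\Lambda(a\sum_iw_i))$ cells, each of diameter at most $d/a$ under the distance $\sum_i|\psi_i(f_i)-\psi_i(f'_i)|$.*

This is Haussler's packing bound $e(d+1)(2e/\epsilon)^d$ for the distribution proportional to $w$. It applies because nondecreasing maps of the coordinates do not increase the pseudo-dimension.

The next lemma is a case of the two-function hypercontractive inequality.

**Lemma 2 (see [18])** *Let $\sigma,\sigma'$ each have distribution $U$, with the pairs $(\sigma_i,\sigma'_i)$ independent and $\mathbf E\sigma_i\sigma'_i=1/7$. For all $[0,1]$-valued $u$ and $v$, we have $\mathbf E\,u(\sigma)v(\sigma')\le(\mathbf Eu\cdot\mathbf Ev)^{7/8}$.*

We need the following form of the usual chaining bound.

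**Lemma 3** *Let $F$, $\psi_i$ and $w_i$ be as in Lemma 1. Let $(\sigma,f)$ be a random element of $\{-1,1\}^n\times F$, where $\sigma$ has distribution $\pi$, and let $g_i=\psi_i(f_i)$. For all $\lambda>0$,*
$$\lambda\,|\mathbf E\langle\sigma,g\rangle|\le\lambda^2\,\mathbf E\|g\|^2+C\left(D(\pi\|U)+\Lambda(\lambda^2\|w\|^2)\right).$$

**Proof:** By scaling, take $\lambda=1$. For fixed $v$ we have $\mathbf E_Ue^{\pm\langle\sigma,v\rangle-\|v\|^2/2}\le1$. Hence a random vector $v$ with at most $N$ values satisfies
$$|\mathbf E\langle\sigma,v\rangle|\le\mathbf E\|v\|^2/2+D(\pi\|U)+\ln N.$$
Apply Lemma 1 to the maps $w_i\psi_i$ with $a=4^l$. This gives approximations $g^{(l)}$ with $\|g-g^{(l)}\|^2\le4^{-l}d$, taking at most $\exp(C(\Lambda(\|w\|^2)+dl))$ values. Write $g=g^{(0)}+\sum_{l\ge1}2^{-l}v_l$, where $v_l=2^l(g^{(l)}-g^{(l-1)})$. Then $\|g^{(0)}\|^2/2\le\|g\|^2+d$ and $\|v_l\|^2\le9d$. Apply the displayed bound to each term and sum. □

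A *Poisson sample* of a finite measure $\mu$ on a countable set is a multiset in which the multiplicities of the points $z$ are independent Poisson variables with means $\mu(z)$.

**Lemma 4** *Let $\omega$ be a random variable with finitely many values, and let $\theta=\theta_\omega$ be a $[0,1]$-valued function. Given $\omega$, let $S$ be a Poisson sample of $s(1-\theta)\mu$, and let $\bar\theta=\mathbf E(\theta\mid S)$. Put $\Gamma=\ln\mathbf E\exp(2s\mu(\theta\theta'))$, where $\theta'$ is an independent copy of $\theta$. Then $\mathbf E\mu(\bar\theta^2)\le\Gamma/s$.*

*Consequently, if $h$ is a random $[0,1]$-valued function that is independent of $\omega$ given $S$, then for all $\beta>0$,*
$$\mathbf E\mu(\theta h)\le\sqrt{\Gamma\,\mathbf E\mu(h)/s}\le\beta\,\mathbf E\mu(h)+\frac{\Gamma}{\beta s}.$$

**Proof:** Let $\mathbf E_0$ refer to a Poisson sample of $s\mu$. Relative to it, $S$ has conditional density $p_\omega(S)=e^{s\mu(\theta)}\prod_{z\in S}(1-\theta(z))$. A direct calculation gives $\mathbf E_0\,p_\omega p_{\omega'}=e^R$, where $R=s\mu(\theta_\omega\theta_{\omega'})$. Let $\bar p$ be the unconditional density of $S$.

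Now draw $\omega$ and $\omega'$ independently given $S$, and write $\mathbf E_1$ for this coupling. Its density is $p_\omega p_{\omega'}/\bar p$ relative to the product of the two priors and $\mathbf E_0$. Therefore $\mathbf E_1(e^R\bar p)\le e^\Gamma$, and Jensen's inequality gives $\mathbf E_1R+\mathbf E_1\ln\bar p\le\Gamma$. The second term is a relative entropy, so it is nonnegative. The first equals $s\,\mathbf E\mu(\bar\theta^2)$.

The last claim follows from $\mathbf E\mu(\theta h)=\mathbf E\mu(\bar\theta h)$ and the Cauchy–Schwarz inequality. □

We can now state our main theorem.

**Theorem 5** *For all $\mathcal F\subseteq\mathcal G$ with $\mathrm{Pdim}(\mathcal F)\le d$, all $0<\nu,\alpha\le1$ and all $0<\delta\le1/2$,*
$$\mathrm{learn}(\nu,2\alpha,\delta)\le C\left(\mathrm{val}(\nu,\alpha)+\frac{d+\log(1/\delta)}{\alpha^2\nu}\right),$$
$$\mathrm{val}(\nu,2\alpha)\le C\left(\mathrm{learn}(\nu,\alpha,\delta)+\frac{d}{\alpha^2\nu}\right).$$

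In binary classification with VC-dimension $d\ge2$ and $\nu,\alpha,\delta\le c$, every learner needs $\Omega((d+\log\frac1\delta)/(\alpha^2\nu))$ examples (see [6], and [16] for this form). This gives the following.

**Corollary 6** *Take any class of binary classifiers of VC-dimension $d\ge2$, and any class of permitted outputs containing it. For $\nu,\alpha,\delta\le c$ and $b=(d+\log\frac1\delta)/(\alpha^2\nu)$,*
$$c\,(\mathrm{val}(\nu,2\alpha)+b)\le\mathrm{learn}(\nu,\alpha,\delta)\le C\,(\mathrm{val}(\nu,\alpha/2)+b).$$

## 3 Reweighting

For $\sigma\in\{-1,1\}^n$, let $\sum_+$ and $\sum_-$ denote sums over the indices with $\sigma_i=1$ and $\sigma_i=-1$. The latter will index the training examples.

Most of the work is in the next lemma. Part (a) says that the weights $1-\theta_i$ cancel the overfitting. Part (b) says that a little information cannot locate much of $\theta$.

**Lemma 7** *Let $F\subseteq[0,1]^n$ be finite with $\mathrm{Pdim}(F)\le d$. Let $\sigma$ have distribution $U$, let $f\in F$ be any function of $\sigma$, and let $0<\beta\le1$. There is a random $\theta\in[0,1]^n$, defined with $\sigma$ on a finite probability space, such that*

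*(a) $\mathbf E\sum_+(1-\theta_i)f_i\le(1+\beta)\,\mathbf E\sum_-f_i+Cd/\beta$;*

*(b) for every event $B$ of positive probability,*
$$\sum_i\left(\int_0^1\mathbf{Pr}(\theta_i>t\mid B)^{3/4}\,dt\right)^2\le C\left(d+\ln\frac1{\mathbf{Pr}(B)}\right).$$

**Proof:** Let $\eta_0$ be the power of two in $(\beta/2,\beta]$, and put $\eta_j=2^j\eta_0$ and $\epsilon_j=2^{-j-1}$. Choose $J\ge1$ so that $\eta_Jf_i\ge1$ whenever $f_i>0$. Call $\{1,\frac12,\dots,2^{-J-1}\}$ the *grid*. Its least element is smaller than $\eta_0f_i$ whenever $f_i>0$. Let $\kappa\ge3$ be a large constant. Until $\kappa$ is fixed, $C$ does not depend on it.

*Construction.* In stages $j=0,\dots,J$ we build a random transcript $T_j$, starting from an empty $T_{-1}$. The transcript determines, for each index $i$, a cap $c_j(i)$ and whether $i$ is open or closed. Initially $c_{-1}(i)=0$ and every index is open.

At stage $j$, a pair $(i,u)$ with $u$ in the grid is *available* if $i$ is open and $u\ge\min\{1,\eta_jc_{j-1}(i)\}$. It *hits* if $f_i>\max\{c_{j-1}(i),u/\eta_j\}$. Its *reward* is $u^2(1-\epsilon_j)$ if it hits, and $-u^2\epsilon_j$ otherwise.

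For each value of $T_{j-1}$, draw a set $N_j$ of available pairs. Its conditional distribution given $\sigma$ is chosen to maximize
$$\mathbf E(\text{total reward of }N_j)-\kappa\,I(\sigma;N_j),$$
where both terms are conditioned on that value of $T_{j-1}$. A maximizer exists by compactness.

Let $u_j(i)$ be the largest $u$ with $(i,u)\in N_j$, or 0 if there is none. Set
$$c_j(i)=\max\{c_{j-1}(i),\,2u_j(i)/\eta_j\},$$
and close $i$ if $u_j(i)=1$. Each cap is zero or a power of two. Let $T_j^-=(T_{j-1},N_j)$.

Next define, with $t$ ranging over powers of two,
$$\psi_i(x)=4u_j(i)^2\,\mathbf 1[x>c_j(i)]+\sum_{t\le\min\{1,2u_j(i)\}}t^2\,\mathbf 1\big[x>\max\{c_{j-1}(i),t/\eta_j\}\big]. \tag{6}$$
Then $\psi_i\le10u_j(i)^2$. Use Lemma 1 to partition $F$ into cells of diameter at most $2^{-j}d$. The transcript $T_j$ consists of $T_j^-$ and the cell containing $f$.

Say that $i$ is *settled* after stage $j$ if it is closed or $f_i\le c_j(i)$. Let $j(i)\ge0$ be the first such stage, or $J+1$ if there is none. Define
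$$\theta_i=0\ \text{ if }j(i)=0,\qquad\theta_i=\min\{1,\eta_{j(i)}f_i\}\ \text{ otherwise.}$$

*Proof of (a).* Let $\bar f_i=\min\{f_i,c_J(i)\}$. Then $\bar f=\sum_jg_j$, where
$$g_j(i)=\min\{f_i,c_j(i)\}-\min\{f_i,c_{j-1}(i)\}\le2u_j(i)/\eta_j.$$
Define
$$a_j(i)=\eta_j^2g_j(i)^2+\sum_{u:\,(i,u)\in N_j\text{ hits}}u^2\ \le\ 6u_j(i)^2.$$
Given $T_j$, both $g_j(i)$ and $a_j(i)$ are nondecreasing functions of $f_i$. Put
$$\mathcal E_j^\pm=\mathbf E\sum\nolimits_\pm a_j(i),\qquad\mathcal E_j=\mathcal E_j^++\mathcal E_j^-,\qquad\mathcal E=\sum_j\mathcal E_j/\eta_j.$$

Comparing $N_j$ with the empty set gives
$$\kappa\,I(\sigma;N_j\mid T_{j-1})+\epsilon_j\mathbf E\|u_j\|^2\le\mathcal E_j.$$
By concavity and (5), it follows that $\mathbf E\Lambda(b\|u_j\|^2)\le\mathcal E_j/\kappa+d\ln(eb\kappa2^{j+1})$ for all $b\ge1$. With $b=10\cdot2^j$, this bounds, up to a constant factor, the conditional entropy of the cell recorded at stage $j$.

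Let $R_j=I(\sigma;T_j)+\mathbf E\Lambda(4\|u_j\|^2)$. The chain rule gives $R_j\le C\sum_{l\le j}(\mathcal E_l/\kappa+d(l+\ln\kappa))$. Since $\eta_j$ grows geometrically,
$$\sum_j\frac{R_j}{\eta_j}\le C\left(\frac{\mathcal E}\kappa+\frac{d\ln\kappa}\beta\right). \tag{7}$$

We apply Lemma 3 twice, conditionally on $T_j$. Its relative entropy term averages to $I(\sigma;T_j)$.

First apply it to $g_j$ with $\lambda=\eta_j/\sqrt\kappa$. Summing over $j$ and using (7),
$$\mathbf E\langle\sigma,\bar f\rangle\le\frac{C\mathcal E}{\sqrt\kappa}+\frac{Cd\sqrt\kappa\ln\kappa}\beta. \tag{8}$$
Then apply it to $a_j$ with $\lambda=1/12$. Since $a_j(i)\le6$, we get $|\mathcal E_j^+-\mathcal E_j^-|\le\mathcal E_j/2+CR_j$. Thus $\mathcal E_j\le4\min\{\mathcal E_j^+,\mathcal E_j^-\}+CR_j$. For large $\kappa$, (7) then yields
$$\mathcal E\le\frac{8\mathcal E_0^-}{\eta_0}+\sum_{j\ge1}\frac{8\mathcal E_j^+}{\eta_j}+\frac{Cd\ln\kappa}\beta. \tag{9}$$

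A pair that hits at stage $j$ has $u<\eta_jf_i$. Hence $a_0(i)/\eta_0\le3\beta f_i$. We claim that also
$$\sum_{j\ge1}a_j(i)/\eta_j\le5\theta_i\bar f_i. \tag{10}$$
Only stages $1\le j\le j(i)$ contribute, and at these stages $\min\{1,\eta_jf_i\}\le\theta_i$. So $\eta_jg_j(i)^2\le2\theta_ig_j(i)$, and these terms sum to at most $2\theta_i\bar f_i$.

A chosen pair that hits contributes at most $\theta_i\,u/\eta_j$. The numbers $u/\eta_j$ are powers of two smaller than $\bar f_i$. Those with $u<1$ are distinct, by the rule for availability, and at most one pair has $u=1$. Their sum is therefore at most $3\bar f_i$, which proves (10).

Substitute these bounds into (9) and then (8), and fix $\kappa$ large enough. We obtain
$$\mathbf E\langle\sigma,\bar f\rangle\le\beta\,\mathbf E\sum\nolimits_-f_i+\mathbf E\sum\nolimits_+\theta_i\bar f_i+Cd/\beta.$$
If $f_i>\bar f_i$, then either $j(i)=J+1$, or $i$ was closed at stage $j(i)$ and $\eta_{j(i)}f_i>2$. In both cases $\theta_i=1$. Thus $(1-\theta_i)f_i=(1-\theta_i)\bar f_i$ always, and (a) follows.

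*A consequence of optimality.* For $t\in[0,1]^n$, let
$$\Phi_j(t)=\sum_it_i^2\,\mathbf 1[\,i\text{ is unsettled after stage }j\text{ and }\eta_jf_i>t_i/2\,].$$
Fix a value of $T_j^-$, and let $\pi$ be the conditional distribution of $\sigma$. We claim that for every distribution $\pi'$ and every $t$,
$$\mathbf E_{\pi'}\Phi_j(t)\le16\kappa\,D(\pi'\|\pi)+\epsilon_j\|t\|^2. \tag{11}$$
We may assume $\pi'\ll\pi$. Let $N'$ be a set of pairs available at stage $j$ and disjoint from the fixed value of $N_j$. Whenever that value is drawn, add $N'$ to it with probability $\tau\pi'(\sigma)/\pi(\sigma)$, where $\tau$ is small.

Apart from a common positive factor, the expected reward changes by $\tau\,\mathbf E_{\pi'}(\text{reward of }N')$. The mutual information rises by at most the information in the bit recording whether $N'$ was added, which is $\tau D(\pi'\|\pi)+O(\tau^2)$. Optimality therefore gives
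$$\mathbf E_{\pi'}(\text{reward of }N')\le\kappa D(\pi'\|\pi).$$
By linearity, this remains true if the pairs are given coefficients in $[0,1]$.

For each $i$ that is open after stage $j$, let $u$ be the least grid element that is at least both $t_i/4$ and $\min\{1,\eta_jc_j(i)\}$. The pair $(i,u)$ is available. It is not in $N_j$, because $u\ge2u_j(i)$.

Moreover, $u<t_i/2$, or $u\le\eta_jc_j(i)$, or $u$ is the least grid element. In each case, $(i,u)$ hits whenever $i$ is counted in $\Phi_j(t)$. Giving it the coefficient $t_i^2/(16u^2)$ proves (11).

*Proof of (b).* Let $Q=\mathbf{Pr}(\cdot\mid B)$ and $K=d+\ln(1/\mathbf{Pr}(B))$. Let each $t_i$ be zero or a power of two at most 1, and put $y=\|t\|^2$. We first show that
$$\sum_it_i^2\,Q(\theta_i>t_i)\le CK\ln^2(e+y/K). \tag{12}$$
The left side is at most $\sum_{j=0}^J\mathbf E_Q\Psi_j$, where
$$\Psi_j=\sum_it_i^2\,\mathbf 1[\,j(i)=j+1,\ \eta_{j+1}f_i>t_i\,]\le\Phi_j(t).$$
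We bound the early stages one at a time, and the late stages together.

Fix $j$ and a value of $T_j^-$. The indicators in $\Phi_j(t)$ are then nondecreasing functions of the $f_i$. By Lemma 1, $F$ splits into at most $e^{C\Lambda(y)}$ cells, in each of which the set of counted indices varies by at most $d$ in $t^2$-weight.

In a given cell, let $t'$ be $t$ restricted to the indices counted for one member. Throughout the cell, $\Phi_j(t')\ge\|t'\|^2-d$ and $\Phi_j(t)\le\|t'\|^2+d$. Let $\pi'$ be the distribution of $\sigma$ under $Q$, given $T_j^-$ and the cell. Applying (11) to $t'$ and using $\epsilon_j\le1/2$, we get $\Phi_j(t)\le3d+32\kappa D(\pi'\|\pi)$ on the cell.

The $Q$-average of $D(\pi'\|\pi)$ is at most $\ln(1/\mathbf{Pr}(B))+C\Lambda(y)$, by the chain rule. Hence, for every $j$,
$$\mathbf E_Q\Psi_j\le CK\ln(e+y/K). \tag{13}$$

For the late stages, we claim that $T_{j+1}$ determines $\Psi_j$ to within $2^{-j-1}d$. For $j=J$ this holds if we set $T_{J+1}=(T_J,\sigma)$.

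For $j<J$, fix $T_{j+1}^-$. An index can contribute to $\Psi_j$ only if it is open after stage $j$ and $t_i\le2u_{j+1}(i)$. Its indicator is then that of $f_i>\max\{c_j(i),t_i/\eta_{j+1}\}$, together with $f_i\le c_{j+1}(i)$ if $i$ stays open. Both thresholds appear in (6) at stage $j+1$, with weight at least $t_i^2$. All terms of (6) are nondecreasing, so the claim follows from the diameter of the cells. Therefore
$$\Psi_j\le\mathbf E(\Phi_j(t)\mid T_{j+1})+2^{-j-1}d.$$

Let $\Delta_j\le K$ be the relative entropy between the distributions of $T_j$ under $Q$ and under $\mathbf{Pr}$. It is nondecreasing in $j$. Given $T_j^-$, draw $T_{j+1}$ according to $Q$ and then $\sigma$ according to $\mathbf{Pr}(\cdot\mid T_{j+1})$, and let $\pi'$ be the resulting distribution of $\sigma$.

By data processing and the chain rule, the $Q$-average of $D(\pi'\|\pi)$ is at most $\Delta_{j+1}-\Delta_{j-1}$. So (11) gives
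$$\mathbf E_Q\Psi_j\le16\kappa(\Delta_{j+1}-\Delta_{j-1})+\epsilon_j(y+d).$$
Summed over $j\ge j_0=\lceil\log_2(1+y/K)\rceil$, this is at most $CK$. Using (13) for $j<j_0$ proves (12).

For $l\ge1$, let $t_i^{(l)}$ be the largest power of two $t$ with $Q(\theta_i>t)\ge2^{-l}$, or 0 if there is none. By (12),
$$2^{-l}\|t^{(l)}\|^2\le CK\ln^2(e+\|t^{(l)}\|^2/K),$$
and so $\|t^{(l)}\|\le Cl\,2^{l/2}\sqrt K$. Also
$$\int_0^1Q(\theta_i>t)^{3/4}\,dt\le\sum_{l\ge1}2^{-3(l-1)/4}\cdot2t_i^{(l)}.$$
The triangle inequality for $\|\cdot\|$ gives (b). □

We apply Lemma 7 to the following experiment. Let $\vec z\in Z^n$ have an *arbitrary* distribution. Independently of $\vec z$ and of each other, declare the indices *hidden* with probability $1/8$, *training* with probability $1/2$, and *spare* otherwise.

Let $\sigma_i=-1$ exactly on the training indices, so that $\sigma$ has distribution $U$. Let $f\in\mathcal F$ be a function of the training examples whose total loss on them is within 1 of the infimum. The *view* $V$ consists of the hidden set $H$ and the examples $(z_i)_{i\notin H}$. Thus $V$ and $\sigma$ determine $f$.

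Let $\tilde Z=Z^n\times\{1,\dots,n\}$. A point $(\zeta,i)\in\tilde Z$ stands for the example $\zeta_i$, and functions on $Z$ extend to $\tilde Z$ accordingly. Define the predictive measure $\mu=\mu_V$ by
$$\mu(\zeta,i)=\tfrac8n\,\mathbf{Pr}(\vec z=\zeta\mid V)\,\mathbf 1[i\in H].$$
Its total mass $\mu(1)=8|H|/n$ has mean 1 and variance $7/n$.

**Lemma 8** *There is an absolute constant $0<c_0\le1/7$ such that the following holds with $s=c_0n$. For every $0<\beta\le1$ there are functions $\theta=\theta_\sigma:\tilde Z\to[0,1]$ with*

*(a) $\mathbf E\,\mu((1-\theta)f)\le(1+\beta)\,\mathbf EL_{\mathcal F}(\hat P_{\vec z})+Cd/(\beta n)$;*

*(b) $\mathbf E\exp(2s\mu(\theta_\sigma\theta_{\sigma'}))\le e^d$, where $\sigma$ and $\sigma'$ are independent copies given $V$.*

**Proof:** For each value $\zeta$ of $\vec z$, apply Lemma 7 to the vectors $(f(\zeta_i))_{i\le n}$. Call the result $\vartheta$, and set $\theta_\sigma(\zeta,i)=\mathbf E(\vartheta_i\mid\vec z=\zeta,\sigma)$.

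An index with $\sigma_i=1$ is hidden with probability $1/4$. So the left side of (a) equals $\frac2n\mathbf E\sum_+(1-\vartheta_i)f(z_i)$. Since $\frac2n\mathbf E\sum_-f(z_i)\le\mathbf EL_{\mathcal F}(\hat P_{\vec z})+2/n$, Lemma 7(a) gives (a).

For (b), fix $\vec z$. Draw $\sigma,\sigma'$ independently given $H$, and generate $\vartheta,\vartheta'$ from them independently. Let $W=\sum_i\vartheta_i\vartheta'_i$. An index is a training index in both copies with probability $\frac78(\frac47)^2=\frac27$. Hence $\mathbf E\sigma_i\sigma'_i=1/7$, and Lemma 2 gives, for each integer $r\ge1$,
$$\mathbf EW^r\le\sum_{i_1,\dots,i_r}\left(\int_{[0,1]^r}\mathbf{Pr}(B_r)^{7/8}\,dt\right)^2,\qquad B_l=\{\vartheta_{i_1}>t_1,\dots,\vartheta_{i_l}>t_l\}.$$

Let $p_l=\mathbf{Pr}(B_l\mid B_{l-1})$ and $K_l=d+\ln(1/\mathbf{Pr}(B_{l-1}))$, where $B_0$ is the whole space. When $\mathbf{Pr}(B_r)>0$,
$$\mathbf{Pr}(B_r)^{7/8}\le\sup_{x\ge0}\left(e^{-x/8}(d+x)^{r/2}\right)\prod_{l=1}^r\frac{p_l^{3/4}}{\sqrt{K_l}}\le e^{d/8}\left(\frac{4r}e\right)^{r/2}\prod_{l=1}^r\frac{p_l^{3/4}}{\sqrt{K_l}}.$$

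Write the square as a double integral over $t$ and $t'$. Eliminate $(i_r,t_r,t'_r)$ first, then $(i_{r-1},t_{r-1},t'_{r-1})$, and so on. By the Cauchy–Schwarz inequality, each step contributes at most the constant $C_1$ of Lemma 7(b). Thus $\mathbf EW^r\le e^{d/4}(4C_1)^r\,r!$, and
$$\mathbf Ee^{W/(8C_1)}\le2e^{d/4}\le e^d.$$
Now average over $\vec z$. Since $\mu(\theta_\sigma\theta_{\sigma'})\le\frac8n\mathbf E(W\mid V,\sigma,\sigma')$, Jensen's inequality gives (b) for $c_0\le1/(128C_1)$. □

In the next two sections, $S$ is a Poisson sample of $s(1-\theta)\mu$, drawn given $V$ and $\sigma$. We use Lemma 4 conditionally on $V$, with $\omega=\sigma$. By Lemma 8(b) and Jensen's inequality, $\mathbf E\Gamma\le d$. We take $\beta=c\alpha$ for a small absolute constant $c$.

## 4 Upper bound

Let $m=\mathrm{val}(\nu,\alpha)$, and suppose that $s\ge2m$.

**Lemma 9** *For every distribution of $\vec z$,*
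$$\mathbf EL_{\mathcal G}(\mu)\le(1+\alpha)(1+\beta)^2\,\mathbf EL_{\mathcal F}(\hat P_{\vec z})+\alpha\nu+Cd/(\beta n).$$

**Proof:** Given $V$ and $\sigma$, let $S_0$ be an independent Poisson sample of $s\theta\mu$. Then $S^+=S+S_0$ is a Poisson sample of $s\mu$.

Draw a fresh copy $(f',\theta')$ of $(f,\theta)$ from its conditional distribution given $V$ and $S$. Let $\rho=\mathbf E\mu((1-\theta)f)$. Then $\mathbf ES(f')=\mathbf ES(f)=s\rho$. By both parts of Lemma 4,
$$\frac{\mathbf ES_0(f')}s=\mathbf E\mu(\theta f')\le\mathbf E\mu(\theta\theta')+\mathbf E\mu\big(\theta(1-\theta')f'\big)\le\frac ds+\beta\rho+\frac d{\beta s}.$$
Hence $\mathbf EL_{\mathcal F}(S^+)\le(1+\beta)s\rho+2d/\beta$.

Given $V$ and $|S^+|$, the points of $S^+$ are independent draws from $\mu/\mu(1)$. Use (3) when $|S^+|\ge m$, and the bound 1 on the loss otherwise. This gives
$$s\,\mathbf EL_{\mathcal G}(\mu)\le(1+\alpha)\,\mathbf EL_{\mathcal F}(S^+)+s\alpha\nu+m\,\mathbf{Pr}(|S^+|<m).$$
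The size $|S^+|$ has mean $s$ and variance $s+7s^2/n\le2s$. By Chebyshev's inequality, the last term is at most 4. Lemma 8(a) finishes the proof. □

Let $\bar{\mathcal G}$ be the closed convex hull of $\mathcal G$ in the compact space $[0,1]^Z$. We claim that there is a rule $V\mapsto g_V\in\bar{\mathcal G}$ such that, for *every* $\vec z$,
$$\mathbf E_H\,\frac8n\sum_{i\in H}g_V(z_i)\le(1+\alpha)(1+\beta)^2L_{\mathcal F}(\hat P_{\vec z})+\alpha\nu+\frac{Cd}{\beta n}. \tag{14}$$
For any distribution of $\vec z$, the rule minimizing $\mu_V(g_V)$ satisfies (14) on average, by Lemma 9. The rules form a compact convex set, on which the left side of (14) is continuous and affine. By the minimax theorem, any finitely many of the inequalities (14) can be met at once. By compactness, all of them can.

It remains to turn this rule into a learner that outputs one member of $\mathcal G$. The learner takes two independent samples $\vec z$ and $\vec z\,'$ of size $n$ from $P$. Each of the five probabilistic statements below fails with probability at most $\delta$.

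The learner first forms $\bar g=\mathbf E_H(\frac{8|H|}ng_V)\in\bar{\mathcal G}$ from $\vec z$. For fixed $H$, the hidden examples are independent of $g_V$. So (4) gives
$$\mathbf E\exp\Big(\beta\sum_{i\in H}\big((1-\beta)P(g_V)-g_V(z_i)\big)\Big)\le1.$$
By Jensen's inequality over $H$ and Markov's inequality, $(1-\beta)P(\bar g)$ exceeds the left side of (14) by at most $8\ln(1/\delta)/(\beta n)$. Applying (4) to a fixed, nearly optimal member of $\mathcal F$ gives
$$L_{\mathcal F}(\hat P_{\vec z})\le(1+\beta)L_{\mathcal F}(P)+C\ln(1/\delta)/(\beta n).$$

Next, fix an enumeration of $Z$, and let $Z_0$ be the shortest initial segment containing $\vec z$. Then $P(Z\setminus Z_0)\le\ln(1/\delta)/n$. The learner picks a finitely supported distribution $\gamma$ on $\mathcal G$ whose mean $\tilde g$ is within $1/n$ of $\bar g$ on the finite set $Z_0$. Thus $P(\tilde g)\le P(\bar g)+C\ln(1/\delta)/n$.

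Finally, as in PAC-Bayesian analysis [5], the learner outputs $g$ with probability $\gamma(g)e^{-\beta n\hat P_{\vec z\,'}(g)}/\Xi$, where $\Xi$ is the normalizer. By (4), $\mathbf E(\Xi\,e^{\beta n(1-\beta)P(g)})\le1$. By Jensen's inequality, $-\ln\Xi\le\beta n\hat P_{\vec z\,'}(\tilde g)$. Markov's inequality, used once here and once with (4) for $\tilde g$, gives
$$(1-\beta)P(g)\le\hat P_{\vec z\,'}(\tilde g)+\frac{\ln(1/\delta)}{\beta n}\le(1+\beta)P(\tilde g)+\frac{2\ln(1/\delta)}{\beta n}.$$

Altogether, with probability at least $1-5\delta$,
$$P(g)\le(1+C\beta)\left((1+\alpha)L_{\mathcal F}(P)+\alpha\nu+\frac{C(d+\ln(1/\delta))}{\beta n}\right).$$
Replace $\delta$ by $\delta/5$ and take $n\ge C(m+(d+\ln\frac1\delta)/(\alpha^2\nu))$. Since $\beta=c\alpha$, the first inequality of Theorem 5 follows.

## 5 Lower bound

We now prove the second inequality of Theorem 5. It suffices to take $\delta=1/2$. Let $m=\mathrm{learn}(\nu,\alpha,1/2)$, and fix $P$ and any $n$ with $s\ge4m$. Use the experiment of Section 3 with $\vec z$ drawn from $P^n$. Then $\mu(h)=\mu(1)P(h)$ for every function $h$ on $Z$.

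Run the learner on $m$ points of $S$, chosen and ordered at random, and call its output $g$. If $|S|<m$, let $g$ be a fixed member of $\mathcal G$. Put $L=L_{\mathcal G}(P)$ and $h=Lg/P(g)$, with $h=0$ if $P(g)=0$. Then $0\le h\le g$ and $\mu(h)=L\mu(1)$.

Let $B$ be the event that $\mu(1-\theta)\ge1/2$, and condition on values of $V$ and $\sigma$ in $B$. Then $|S|$ is Poisson with mean at least $2m$, so it is at least $m$ with probability at least $1/2$. In that case the learner sees independent examples from the normalization of $(1-\theta)\mu$. Hence, with conditional probability at least $1/4$,
$$\mu((1-\theta)h)\le\mu((1-\theta)g)\le(1+\alpha)\mu((1-\theta)f)+\alpha\nu\mu(1).$$
It follows that on $B$,
$$L\mu(1)-(1+\alpha)\mu((1-\theta)f)-\alpha\nu\mu(1)\le4\,\mathbf E(\mu(\theta h)\mid V,\sigma).$$
Off $B$, the left side is at most $8L$.

By Lemma 4, $\mathbf E\mu(\theta h)\le\beta L+d/(\beta s)$. By Chebyshev's and Markov's inequalities, and Lemma 4 applied to the constant function 1,
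$$\mathbf{Pr}(B^c)\le\mathbf{Pr}(\mu(1)<\tfrac34)+\mathbf{Pr}(\mu(\theta)>\tfrac14)\le\frac{112}n+4\beta+\frac{4d}{\beta s}.$$
Taking expectations and using Lemma 8(a), we get
$$(1-C\beta)L\le(1+\alpha)(1+\beta)\,\mathbf EL_{\mathcal F}(\hat P_n)+\alpha\nu+Cd/(\beta n).$$
For every $n\ge C(m+d/(\alpha^2\nu))$, this implies (3) with $2\alpha$ in place of $\alpha$. The proof of Theorem 5 is complete. □

## 6 Particular losses

Let $Z=X\times Y$. Let $\mathcal F$ be the losses of a class of hypotheses, and let $\mathcal G$ be the losses of all functions from $X$ to $A$.

For $k\ge2$, call $\ell$ *$k$-trimmable* if the following holds. For every countably supported distribution $q$ on $A$ and every $0<\gamma\le1/4$, there is a set $A'$ with $q(A')\ge1-\gamma$ such that, for every $y$,
$$q\Big\{a:\ \ell(y,a)\ge\tfrac1k\sup_{a'\in A'}\ell(y,a')\Big\}\ge\frac\gamma k.$$

**Lemma 10** *(a) If $|A|\le k$, every loss is $k$-trimmable.*

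*(b) If $A\subseteq\mathbf R$ and the sublevel sets of each $\ell(y,\cdot)$ are intervals of $A$, then $\ell$ is 2-trimmable.*

*(c) If $\ell$ is the $p$th power of a metric on $Y\cup A$, where $p\ge1$, then $\ell$ is $3^p$-trimmable.*

**Proof:** For (a), keep the decisions of probability at least $\gamma/k$.

For (b), keep those $a$ for which both $(-\infty,a]$ and $[a,\infty)$ have probability at least $\gamma/2$. For each $y$, the loss is at least $\ell(y,a)$ throughout one of these two rays.

For (c), let $r(y)$ be the least $r$ for which $q\{a:\ell(y,a)\le r\}\ge1-\gamma$, and let $B_y=\{a:\ell(y,a)\le r(y)\}$. Then $q\{a:\ell(y,a)\ge r(y)\}\ge\gamma$. Choose $y_1,y_2,\dots$ with $r(y_j)\to\inf r$. Let $A'$ consist of the decisions lying in infinitely many $B_{y_j}$, so that $q(A')\ge1-\gamma$.

Each $B_{y_j}$ meets $B_y$. By the triangle inequality, $\ell(y,a)\le3^{p-1}(r(y)+2r(y_j))$ for $a\in B_{y_j}$. Thus $\ell(y,a)\le3^pr(y)$ on $A'$. □

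**Theorem 11** *If $\ell$ is $k$-trimmable, then*
$$\mathrm{learn}(\nu,\alpha,\delta)\le\frac C{\alpha^2\nu}\left(d\log\min\Big\{k,\frac2\nu\Big\}+\log\frac1\delta\right).$$

**Proof:** By (2) and Theorem 5, it suffices to show that $\mathrm{val}(\nu,\alpha)\le Cd\ln k/(\alpha^2\nu)$.

Draw $\vec z$ from $P^n$, and let $\sigma$ and $f$ be as in the experiment of Section 3. Let $q$ be the distribution of the hypothesis whose loss is $f$, reweighted by $\frac2n|\{i:\sigma_i=1\}|$. The examples with $\sigma_i=1$ are independent of the training examples. Hence $\frac2n\mathbf E\sum_+\psi(z_i,f(z_i))=\mathbf E_q\,\mathbf E_{z\sim P}\,\psi(z,f(z))$ for every bounded $\psi$.

Let $\gamma_j=4^{-j-1}$. For each $x$, trim the distribution under $q$ of the decision at $x$, with parameter $\gamma_j$, to get a set $A_j(x)$. Let $w_j(x,y)$ be the supremum of $\ell(y,a)$ over $a\in A_0(x)\cup\dots\cup A_j(x)$, and let $w_{-1}=0$. Put $M_j=\mathbf E_qP(\min\{f,w_j\})$. Then
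$$M_j\ge(1-\gamma_j)L_{\mathcal G}(P),\qquad P(w_j)\le k^2M_j/\gamma_j.$$
The first inequality holds because truncation does not affect the decisions in $A_j(x)$, each of which costs at least the least conditional expected loss at $x$. The second follows from the definition of trimmability.

Let $\beta$ be a small power of two. Put $\lambda_j=2^j\beta$, and define $J$ by $\lambda_J=1/2$. Let $g_j=\min\{f,w_j\}-\min\{f,w_{j-1}\}$. Apply Lemma 3 to $g_j$, given $\vec z$, with $\lambda=\lambda_j$ and bounds $w_j(z_i)$. Using $g_j^2\le g_j$, $w_j^2\le w_j$, concavity and (5), we get
$$\frac2n\mathbf E\sum\nolimits_-g_j(z_i)\ge(1-2\lambda_j)(M_j-M_{j-1})-C2^{-j}\left(\beta M_j+\frac{d(j+\ln k)}{\beta n}\right).$$
Summing by parts over $j<J$ gives
$$\mathbf EL_{\mathcal F}(\hat P_n)+\frac2n\ge\sum_{j<J}2\lambda_jM_j-C\beta M_{J-1}-\frac{Cd\ln k}{\beta n}.$$
The coefficient of $M_{J-1}$ is $1/2-C\beta\ge0$. Also $\sum_{j<J}2\lambda_j=1-2\beta$ and $\sum_j2\lambda_j\gamma_j\le\beta$. So the right side is at least $(1-C\beta)L_{\mathcal G}(P)-Cd\ln k/(\beta n)$. Taking $\beta$ of order $c\alpha$ gives (3) for all $n\ge Cd\ln k/(\alpha^2\nu)$. □

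The matching lower bound uses a variant of the class of Li, Long and Srinivasan, now against all learners.

**Theorem 12** *For all $d,k\ge2$ and $\nu,\alpha,\delta\le c$, there is a problem with $|A|\le k$, $\mathrm{Pdim}(\mathcal F)=d$ and unrestricted outputs for which*
$$\mathrm{learn}(\nu,\alpha,\delta)\ge\frac c{\alpha^2\nu}\left(d\log\min\Big\{k,\frac1\nu\Big\}+\log\frac1\delta\right).$$

**Proof:** By decreasing $k$, assume that $k\le1/\nu$. The lower bound for classification quoted in Section 2 gives the second term, and the first when $k$ is bounded. So it suffices to prove the first term for large $k$.

Let $X=\{1,\dots,d\}$, $A=\{1,\dots,k\}$, $Y=\{0,\dots,k\}$ and $\ell(y,a)=\mathbf 1[y=a]$. Let $\mathcal F=\mathcal G$, which has pseudo-dimension $d$. Let $P$ give probability $\nu/d$ to each $(x,y)$ with $y\ge1$, and the rest to $(1,0)$. Then $P(g)=\nu$ for every $g\in\mathcal G$.

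Choose $f\in\mathcal F$ uniformly. Put $\gamma=8\alpha\le1/2$, $\theta=\gamma f$ and $s=d\ln k/(4\gamma^2\nu)$. Suppose that a learner uses at most $s/4$ examples, and run it on a Poisson sample of $s(1-\theta)P$. As in Section 5, with probability at least $1/4$ its output satisfies
$$P((1-\theta)g)\le(1+\alpha)(1-\gamma)\nu+\alpha\nu,$$
and therefore $P(\theta g)\ge3\gamma\nu/4$. Thus $\mathbf EP(\theta g)\ge3\gamma\nu/16$.

On the other hand, $2sP(\theta\theta')$ is $\frac12\ln k$ times the number of instances on which two independent hypotheses agree. So in Lemma 4 we have $\Gamma\le d/\sqrt k$, and
$$\mathbf EP(\theta g)\le\sqrt{\Gamma\nu/s}\le\frac{2\gamma\nu}{k^{1/4}\sqrt{\ln k}}.$$
For large $k$ this is a contradiction. □
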